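# Span versus Dimension: Minimax Regret of Average-reward MDPs with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the bias span $H$ enters the regret of average-reward Markov decision processes (AMDPs) with value-based general function approximation. For classes with average-reward Bellman eluder dimension $d$ and log-cardinality $L$, He, Zhong and Yang (2024) obtained regret $\tilde O(H^{3/2}d\sqrt{LT})$ over $T$ steps. Results for tabular and linear mixture models suggest that the right rate is $\sqrt{HdLT}$. We show that this rate is unattainable over a polynomially long range of horizons. For $\log T\lesssim L\le d$, the minimax regret is, up to logarithmic factors,

$$\min\Big\{\,T,\quad H\sqrt{dLT},\quad Hd^2L+\sqrt{HdLT}\,\Big\}.$$

Linear dependence on the span is therefore necessary at intermediate horizons, and variance reduction has an unavoidable cost that is quadratic in $d$. A guarantee valid at all horizons can scale as $H\sqrt d$ or as $d\sqrt H$, but not as $\sqrt{Hd}$. In the hard instances, each wrong hypothesis concentrates its variance on the rare steps at which its Bellman error is nonzero. A variant of LOOP with a calibrated variance forecast attains the lower bound.

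## 1 Introduction

Many reinforcement learning tasks run without resets, and infinite-horizon AMDPs are the standard model for them. The role of the episode length is played here by the span $H$ of the optimal bias function. One transition can change the bias by $H$, so a direct analysis pays at least a factor $H$ in the regret. However, the variances along a trajectory of length $T$ sum to only about $HT$. In tabular and linear mixture AMDPs, this fact reduces the factor in the leading term to $\sqrt H$.

He, Zhong and Yang (2024) developed a theory of general function approximation for AMDPs. They measure value-based classes by the average-reward Bellman eluder (ABE) dimension $d$. For such classes, their algorithm LOOP has regret $\tilde O(H^{3/2}d\sqrt{LT})$. We address two questions about the limits of this guarantee.

- **Dependence on span and dimension.** Can the factor $H^{3/2}d$ be reduced to $\sqrt{Hd}$?
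- **Necessity of burn-in.** Variance-aware analyses usually leave additive terms that are superlinear in the dimension. In tabular episodic problems these terms can be removed (Zhang et al., 2024). Can they be removed here?

Both answers are negative. Our contributions are as follows.

- **Lower bound.** Every learner suffers regret $\tilde\Omega(\min\{T,H\sqrt{dLT},Hd^2L\})$ on some instance (Theorem 3.1). This already holds for classes of size polynomial in $T$.
- **Matching algorithm.** One algorithm, which does not know $d$, attains every rate in Table 1 (Theorem 4.1).
- **Exact trade-off.** A bound $\tilde O(H^{p_1}d^{p_2}\sqrt{LT})$ is achievable if and only if $p_1\ge\frac12$, $p_2\ge\frac12$ and $p_1+p_2\ge\frac32$ (Corollary 4.2).

| Horizon | Minimax regret |
|---|---|
| $T\le H^2dL$ | $T$ |
| $H^2dL\le T\le d^3L$ | $H\sqrt{dLT}$ |
| $d^3L\le T\le Hd^3L$ | $Hd^2L$ |
| $T\ge Hd^3L$ | $\sqrt{HdLT}$ |

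*Table 1. Rates up to logarithmic factors when $H\le d$ and $\log T\lesssim L\le d$. When $H>d$, the second row disappears and the regret is linear until $T=Hd^2L$.*

### 1.1 Related Work

**Infinite-horizon Average-reward MDPs.** Jaksch et al. (2010) proved the tabular lower bound, which is of order $\sqrt{HSAT}$. Zhang and Ji (2019) and Boone and Zhang (2024) attained it for large $T$. Zamir et al. (2026) reduced the additive term to $HS^2A$ for known $H$, and showed that its dependence on $H$ and $A$ is optimal. Wei et al. (2021) studied linear AMDPs. For linear mixtures, the lower bound of Wu et al. (2022) and the algorithm of Chae et al. (2024) give the leading term $d\sqrt{HT}$. This is $\sqrt{HdLT}$ with $L\approx d$. We know of no earlier lower bound for ABE classes that exceeds $\sqrt{HdLT}$.

**Variance-aware Function Approximation.** The ABE dimension descends from the eluder dimension (Russo and Van Roy, 2013) and the Bellman eluder dimension (Jin et al., 2021). Agarwal et al. (2023) and Huang et al. (2024) obtained sharp horizon dependence in episodic problems, using stronger completeness assumptions or model classes. For contextual bandits with unknown variances summing to $\Lambda$, Jia et al. (2024) and Pacchiano (2024) proved regret $\tilde O(d\sqrt{\Lambda L}+dL)$. Jia et al. also gave lower bounds of order $\sqrt{d\Lambda}+d$. That additive term is linear in $d$. Our quadratic term comes from a feature that bandits lack: the noise in a temporal difference depends on the hypothesis being tested.

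**Techniques.** Hiding Bellman errors behind a planted random structure is in the spirit of the offline lower bound of Foster et al. (2022). Our algorithm keeps the optimism and lazy updates of LOOP, the latter following Xiong et al. (2023). It checks residuals against test functions, as in Zanette and Wainwright (2022). Its variance forecast is a one-sided form of defensive forecasting (Vovk et al., 2005) and online multicalibration (Gupta et al., 2022).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $y\wedge y'=\min\{y,y'\}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(HdLT)$.

An AMDP has a state space $\mathcal S$, a finite action set $\mathcal A$, an unknown reward $r:\mathcal S\times\mathcal A\to[-1,1]$ and an unknown kernel $\mathbb P$. The learner follows one trajectory from a fixed state $s_1$. We write $x=(s,a)$, $x_t=(s_t,a_t)$ and $\mathbb PV(x)=\mathbb E_{s'\sim\mathbb P(\cdot|x)}V(s')$.

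**Assumption 1 (Bellman optimality equation).** Some bounded $Q^*$ and constant $J^*$ satisfy $J^*+Q^*=r+\mathbb PV^*$, where $V^*(s)=\max_aQ^*(s,a)$.

**Learning Objective.** The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(J^*-r(x_t))$.

## 3 General Function Approximation

A hypothesis is a pair $f=(Q_f,J_f)$, and $f^*=(Q^*,J^*)$. Its state bias, backup and Bellman error are

$$V_f=\max_aQ_f(\cdot,a),\qquad \mathcal Tf=(r+\mathbb PV_f-J_f,\ J_f),\qquad \mathcal E_f=Q_f+J_f-r-\mathbb PV_f .$$

**Definition 1 (ABE dimension; He et al., 2024).** The dimension $\dim_{\rm ABE}(\mathcal H,\epsilon)$ is the largest $n$ for which there are $\epsilon'\ge\epsilon$, points $x_1,\dots,x_n$ and hypotheses $f_1,\dots,f_n\in\mathcal H$ with

$$\sum_{i<t}\mathcal E_{f_t}(x_i)^2\le\epsilon'^2\le\mathcal E_{f_t}(x_t)^2\qquad\text{for all }t\in[n].$$

**Definition 2 (Admissible instance).** Let $H,T\ge2$ and $d,L\ge1$. An AMDP satisfying Assumption 1, together with finite classes $\mathcal H$ and $\mathcal G$, is admissible if the following hold.

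1. (Realizability and boundedness) $f^*\in\mathcal H$, and every $f\in\mathcal H$ has $\|Q_f\|_\infty\le H$ and $|J_f|\le1$.
2. (Generalized completeness) $\mathcal Tf\in\mathcal G$ for every $f\in\mathcal H$, and $\log|\mathcal H\cup\mathcal G|\le L$.
3. (Dimension) $\dim_{\rm ABE}(\mathcal H,1/\sqrt T)\le d$.

The learner is given $\mathcal H$, $\mathcal G$ and the four parameters. We write $\mathfrak R(H,d,L,T)$ for the minimax expected regret over admissible instances.

This is the setting of He et al. (2024) with the Bellman discrepancy and finite classes. The auxiliary class $\mathcal G$ is natural for AMDPs. Applying $\mathcal T$ to $f$ a total of $n$ times shifts $Q_f$ by $n(J^*-J_f)$, up to a bounded term. So a bounded class is closed under $\mathcal T$ only if all its members already have the correct gain.

### 3.1 Minimax Lower Bound

**Theorem 3.1 (Lower bound).** There are absolute constants $c,C>0$ such that, for all $H,T\ge2$ and $d,L\ge C\log T$,

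$$\mathfrak R(H,d,L,T)\ \ge\ \frac{c}{\log^3T}\,\min\Big\{T,\ H\sqrt{dLT},\ Hd^2L+\sqrt{Hd\,(d\wedge L)\,T}\Big\}.$$

The hard instances are finite and satisfy $2H/3\le\mathrm{sp}(V^*)\le H$.

Lemma 3.2 of He et al. (2024) bounds their average-reward generalized eluder coefficients by $d_{\rm G}\le2d\log T$ and $\kappa_{\rm G}\le d$. The theorem therefore also limits guarantees stated in those coefficients. The proof is in Appendix A. The last square-root term comes from a standard two-state construction, and the rest comes from the following family.

### 3.2 Hard Instances

There are $K$ bank accounts, and only one is real. Every account earns $\alpha$ per step. The learner withdraws from one account at each step and is paid only if that account is real. Occasionally an account stakes its whole balance on a lottery with prize $H$. The lottery is fair for the real account and has a small hidden bias for the others.

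**Parameters.** Fix integers $m\in[T]$ and $\ell\ge4\log(64T)$. Put $K=1000T^3$, $n_0=\lceil4m\log K\rceil$ and

$$\alpha_0=\min\Big\{\frac12,\ \frac H{23}\sqrt{\frac{m\ell}T},\ \frac{Hm^2\ell}{256\,T(2+\log m)}\Big\},\qquad \alpha=\frac{H}{2\lceil H/(2\alpha_0)\rceil}\in\Big[\frac{\alpha_0}2,\alpha_0\Big].\tag{3.1}$$

A *label* is a pair $y=(a,i)\in[K]\times\mathbb Z_m$. Lemma C.1 provides sets $A_y\subseteq[K]$ with two properties.

- **(P1)** $|A_y|\le2K/m$, and $|A_y\cap A_{y'}|\le2K/m^2$ whenever $y\ne y'$.
- **(P2)** Among any $n_0$ distinct labels and any $n_0$ distinct accounts, there are a label $y$ and an account $j$ with $j\in A_y$.

For $w,z\in\{0,1\}^\ell$, let $\chi_w(z)=(-1)^{\langle w,z\rangle}$.

**The AMDP $M_{k,\omega}$.** An instance is indexed by the real account $k\in[K]$ and by secrets $\omega_1,\dots,\omega_K\in\{0,1\}^\ell$. The action set is $[K]$. An ordinary state $s=(v,i,z)$ consists of balances $v\in(\alpha\mathbb Z\cap[0,H])^K$, a clock $i\in\mathbb Z_m$ and a string $z\in\{0,1\}^\ell$. Action $a$ has the following effects, with all random draws independent.

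1. The clock advances by one, and $z$ is redrawn uniformly.
2. The balance of account $a$ becomes $v_a'=(v_a-\alpha)_+$. The amount withdrawn is $c_a(s)=v_a+\alpha-v'_a\in\{\alpha,2\alpha\}$. The reward is $c_a(s)\mathbf 1\{a=k\}$.
3. Each account $j\ne a$ has the stake $u_j=\min\{v_j+\alpha,H/2\}$. If $j\notin A_{a,i}$, then $v'_j=u_j$. Otherwise $j$ *gambles*: $v_j'\in\{0,H\}$, and
$$\Pr(v'_j=H)=\frac1H\Big(u_j+\frac\alpha2\chi_{\omega_j}(z)\mathbf 1\{j\ne k\}\Big).$$

The initial state $s_1$ is one extra state. There every action pays $\alpha$ and leads to $((H,\dots,H),0,z)$ with $z$ uniform.

**The classes.** Hypothesis $j\in[K]$ asserts that account $j$ is real:

$$J_j=\alpha,\qquad Q_j(s_1,\cdot)=H,\qquad Q_j(s,j)=v_j,\qquad Q_j(s,a)=u_j-\alpha\quad(a\ne j).$$

Let $\mathcal H$ consist of these $K$ hypotheses, and let $\mathcal G$ consist of their backups in all the $M_{k,\omega}$. Neither class depends on $(k,\omega)$.

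**Proposition 3.2 (Account instances).**

1. Every $M_{k,\omega}$ satisfies realizability, boundedness and generalized completeness, with $|\mathcal H\cup\mathcal G|\le K^22^\ell$. Moreover $\mathrm{sp}(V^*)=H$, and no solution of the Bellman optimality equation has smaller span.
2. In every $M_{k,\omega}$, $\dim_{\rm ABE}(\mathcal H,\epsilon)\le260\,m\log K$ for all $\epsilon>0$.
3. Every learner has expected regret at least $\alpha T/4$ on some $M_{k,\omega}$.

The large action set is inessential. Appendix A.2 reduces it to two actions at a logarithmic cost.

## 4 Calibrated Local-fitted Optimization with Optimism

Our algorithm, Cal-LOOP, assigns a predicted noise level to every step and tests each hypothesis separately on each level. Put

$$B=4H,\qquad q=\lceil\log_2(4B^2T)\rceil,\qquad \iota=3L+\log(20q^3/\delta).$$

The temporal difference $e_t(f)=Q_f(x_t)+J_f-r(x_t)-V_f(s_{t+1})$ lies in $[-B,B]$ and has conditional mean $\mathcal E_f(x_t)$.

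The *scales* are the numbers $2^i/\sqrt T\le B$, and the *levels* are the numbers $2^{-i}B^2>1/2$, for integers $i\ge0$. There are at most $q$ of each. For a level $\lambda$, let $\lambda^-=\lambda/2$, except that $\lambda^-=0$ for the smallest level.

**Tests.** Let $\Psi$ be the set of functions $\mathrm{sign}(\varphi)\mathbf 1\{|\varphi|>\gamma\}$, where $\gamma$ is a scale and $\varphi=Q_f+J_f-Q_g-J_g$ with $f\in\mathcal H$ and $g\in\mathcal G$. A test is a pair $\tau=(\psi,\lambda)$ of a function in $\Psi$ and a level. There are at most $q^2e^{2L}$ tests. If $\lambda_t$ is the level assigned to step $t$, put $\tau_t=\psi(x_t)\mathbf 1\{\lambda_t=\lambda\}$ and

$$\theta_t(f,\tau)=3\Big(\iota\sum_{i\le t}\tau_i^2e_i(f)^2\Big)^{1/2}+2B\iota,\qquad \Upsilon_t(f)=\max_\tau\frac{|\sum_{i\le t}\tau_ie_i(f)|}{\theta_t(f,\tau)}.$$

**Variance forecast.** We keep a weight $\Phi_\tau$ for each test and one more weight $\Phi_0$, all initially equal to $1$. Given $x_t$, let $\pi_t$ be a distribution on levels such that

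$$\sum_\lambda\pi_t(\lambda)\Big[(y-\lambda)\sum_{\psi\in\Psi}\psi(x_t)^2\Phi_{(\psi,\lambda)}+(\lambda^--y)\Phi_0\Big]\le0\qquad\text{for all }y\in[0,B^2].\tag{4.1}$$

Such a distribution exists by the minimax theorem. Indeed, the bracket is affine in $y$, and it is nonpositive at any level with $\lambda^-\le y\le\lambda$.

> **Algorithm 1 (Cal-LOOP).** For $t=1,\dots,T$:
>
> 1. If $t=1$ or $\Upsilon_{t-1}(f_{t-1})>4$, start a new epoch. Let $f_t$ maximize $J_f$ over $\mathcal B_t=\{f\in\mathcal H:\Upsilon_i(f)\le1\text{ for all }i<t\}$, choosing any $f\in\mathcal H$ if this set is empty. Otherwise keep $f_t=f_{t-1}$.
> 2. Choose $a_t\in\arg\max_aQ_{f_t}(s_t,a)$ and draw $\lambda_t\sim\pi_t$.
> 3. Observe the reward and $s_{t+1}$, and set $Y_t=e_t(f_t)^2$. Multiply each $\Phi_\tau$ by $1+\tau_t^2(Y_t-\lambda_t)/(2B^2)$, and multiply $\Phi_0$ by $1+(\lambda_t^--Y_t)/(2B^2)$.

Like LOOP, this algorithm searches over the classes, so the guarantee is statistical rather than computational.

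**Theorem 4.1 (Regret).** On every admissible instance, with probability at least $1-\delta$, Cal-LOOP satisfies

$$\mathrm{Reg}(T)\lesssim\min\Big\{T,\ \ q^2H\sqrt{d\iota T},\ \ q^5Hd^2\iota+q^2\sqrt{Hd\iota T}\Big\}.$$

**Corollary 4.2 (Minimax rate and trade-off).**

1. Let $d,L\ge C\log T$. If $L\le d$ or $T\le Hd^3L$, then $\mathfrak R=\tilde\Theta\big(\min\{T,\,H\sqrt{dLT},\,Hd^2L+\sqrt{HdLT}\}\big)$.
2. The bound $\mathfrak R=\tilde O(H^{p_1}d^{p_2}\sqrt{LT})$ holds for all parameters if and only if $p_1,p_2\ge1/2$ and $p_1+p_2\ge3/2$.
3. There are no constants $\kappa,\varepsilon>0$ for which $\mathfrak R=\tilde O(\sqrt{HdLT}+(HL)^\kappa d^{2-\varepsilon})$ holds for all parameters.

Both results are proved in Appendix B.

## 5 Proof Overview of Regret Analysis

This section explains the rates informally and ignores logarithmic factors.

**Part 1: Lower Bound.** In the account instances, all nonzero Bellman errors have size about $\alpha$. By (P2), any collection of about $m$ steps with distinct labels exposes an error of almost every wrong hypothesis. This is why $d\approx m$.

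An unplayed account nevertheless gambles only about once in $m$ steps, and it saves its income in between. Its stake is therefore about $\min\{m\alpha,H\}$, and the variance of its lottery is about $H\min\{m\alpha,H\}$. The total information about its bias is about

$$\frac Tm\cdot\frac{\alpha^2}{H\min\{m\alpha,H\}}.$$

The sign of the bias is an unknown parity of $\ell$ bits, so the bias is undetectable until this quantity reaches $\ell$. Before then, the learner cannot find the real account and loses $\alpha$ per step. The largest permitted $\alpha$ gives regret $\min\{T,H\sqrt{m\ell T},Hm^2\ell\}$.

**Part 2: Upper Bound.** The noise in $e_t(f)$ has a common part, coming from $V^*$, and a private part, coming from $V_f-V^*$. The common part has total variance about $HT$. The forecast sorts it into levels, and it contributes $\sqrt{HdLT}$.

The private part has total variance about $HR$, where $R$ is the regret bound being proved. In the worst case, all of it falls on the steps where $f$ errs, and it contributes $d\sqrt{LHR}$. Solving $R\lesssim\sqrt{HdLT}+d\sqrt{LHR}$ gives the term $Hd^2L$. The account instances show that this worst case occurs.

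## 6 Conclusion

For ABE classes, the factor $H^{3/2}d$ in the guarantee of LOOP can be reduced to $\sqrt{Hd\min\{H,d\}}$, and no bound that is uniform in $T$ has better exponents. The smaller factor $\sqrt{Hd}$ governs the regret only after about $Hd^3L$ steps.

One range remains open: when $L>d$ and $T>Hd^3L$, our bounds differ by a factor of up to $\sqrt{L/d}$. Also, the account instances use an auxiliary class and are not linear, so they do not determine the burn-in cost of tabular or linear AMDPs.

# Appendix

## A Proof of the Lower Bound

### A.1 Proof of Theorem 3.1

Apply Proposition 3.2 with $m=\min\{T,\lfloor d/(260\log K)\rfloor\}$ and $\ell=\lfloor L/2\rfloor$. If $C$ is large enough, then $m\ge1$, $\ell\ge4\log(64T)$ and $2\log K+\ell\le L$. Hence the instances are admissible.

If $m=T$, then $\alpha_0\gtrsim1$. Otherwise $m\gtrsim d/\log T$. In both cases, (3.1) gives

$$\mathfrak R\gtrsim\min\{T,\,H\sqrt{dLT},\,Hd^2L\}/\log^3T.\tag{A.1}$$

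If $d>T$, this minimum equals $T$ and the proof is complete. Otherwise, apply Proposition A.1 below with

$$b=\Big\lfloor\frac{d\wedge L}{24C_1\log T}\Big\rfloor\ge1,\qquad n=\Big\lfloor\frac d{2C_1b\log T}\Big\rfloor\ge12.$$

Since $b,n\le T$, we have $b\log n\le L$ and $C_1nb\log(2b)\le d$. Thus

$$\mathfrak R\gtrsim\min\{T,\sqrt{Hd(d\wedge L)T}\}/\log T.$$

Averaging this bound with (A.1) proves the theorem. ∎

### A.2 Proof of Proposition 3.2

**Step 1: Bellman errors.** Since $0\le u_j-\alpha\le v_j$, we have $Q_j\in[0,H]$ and $V_j(v,i,z)=v_j$. All Bellman errors vanish at $s_1$. At ordinary states, substitution gives $\mathcal E_k\equiv0$ and, for $j\ne k$,

$$\mathcal E_j(s,a)=c_a(s)\big(\mathbf 1\{a=j\}-\mathbf 1\{a=k\}\big)-\frac\alpha2\chi_{\omega_j}(z)\,\mathbf 1\{j\in A_{a,i}\setminus\{a\}\}.\tag{A.2}$$

So hypothesis $k$ solves the optimality equation, with $J^*=\alpha$ and $\mathrm{sp}(V^*)=H$. The backup of hypothesis $j$ is $(Q_j-\mathcal E_j,\alpha)$, which depends only on $(j,k,\omega_j)$. Hence $|\mathcal G|\le K^22^\ell$. The case $j=k$ shows that $\mathcal H\subseteq\mathcal G$.

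From a state with $v_k=H$, playing $k$ for $n\ge H/\alpha$ steps earns $n\alpha+H$. Any solution $\tilde V$ of the optimality equation bounds this return by $n\alpha+\mathrm{sp}(\tilde V)$. Thus $\mathrm{sp}(\tilde V)\ge H$, which proves part 1.

**Step 2: Bound over ABE dimension.** By (A.2), for $j\ne k$ the error $\mathcal E_j(s,a)$ is nonzero exactly when $j\in A_{a,i}\cup\{a\}$ or $a=k$. This condition depends on $(s,a)$ only through its label $(a,i)$. Every nonzero error has absolute value in $[\alpha/2,5\alpha/2]$.

Take a sequence $(x_t,j_t)$ as in Definition 1, with $\epsilon'>0$. Then $j_t\ne k$, every $x_t$ has an ordinary state, and $\epsilon'\le5\alpha/2$. So for each $t$, at most $25$ indices $t'<t$ satisfy $\mathcal E_{j_t}(x_{t'})\ne0$. Color the indices in increasing order with $26$ colors, giving $t$ a color that none of those indices has. For $t'<t$ of the same color,

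$$\mathcal E_{j_t}(x_{t'})=0,\qquad\mathcal E_{j_t}(x_t)\ne0,\qquad\mathcal E_{j_{t'}}(x_{t'})\ne0.$$

Within one color, the accounts are therefore distinct, and so are the labels. If a color had $2n_0$ indices, the labels of the first $n_0$ and the accounts of the next $n_0$ would violate (P2). The length of the sequence is thus at most $52n_0\le260m\log K$, which proves part 2.

**Step 3: Bound over information.** Fix any trajectory, and let $y_t$ be the label at step $t\ge2$. Let $U$ be the set of accounts that are not played in steps $2,\dots,T$. With $u_{t,j}$ the stake of $j$ at step $t$, define

$$I_{t,j}=\frac{\alpha^2}{Hu_{t,j}}\ \text{ if $j$ gambles at step $t$},\qquad I_{t,j}=0\ \text{ otherwise},\qquad I_j=\sum_{t=2}^TI_{t,j}.$$

Since stakes are at least $\alpha$, we have $I_{t,j}\le1$.

Let $j\in U$. If the last gamble of $j$ before step $t$ was at step $t-g$, then $u_{t,j}\ge\min\{g\alpha,H/2\}$. If there was no earlier gamble, then $u_{t,j}=H/2$. In both cases,

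$$\frac1{u_{t,j}}\le\frac2H+\frac1{m\alpha}+\sum_{1\le g<m,\ g\le t-2}\frac{\mathbf 1\{j\in A_{y_{t-g}}\}}{g\alpha}.$$

For $1\le g<m$, the labels $y_t$ and $y_{t-g}$ have different clocks. Multiply the display by $\alpha^2\mathbf 1\{j\in A_{y_t}\}/H$ and sum over $j$ and $t$. By (P1) and (3.1),

$$\frac1K\sum_{j\in U}I_j\le\frac{4T\alpha^2}{mH^2}+\frac{2T\alpha(2+\log m)}{Hm^2}\le\frac\ell{64}.$$

Let $G_j$ be the event that $j\in U$ and $I_j\le\ell/4$. Markov's inequality shows that every trajectory satisfies

$$\frac1K\sum_{j=1}^K\mathbf 1_{G_j}\ge1-\frac TK-\frac1{16}\ge\frac78.\tag{A.3}$$

**Step 4: Change of measure.** Fix a learner, and draw the secrets independently and uniformly. Consider three laws of the state-action trajectory.

- $\mathbf P_k$ is its law in $M_{k,\omega}$, averaged over $\omega$.
- $\mathbf P_k^0$ is the same, except that the learner is shown reward zero at all steps $t\ge2$.
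- $\mathbf P_\varnothing$ also shows these zero rewards, and in addition all $K$ lotteries are biased. It does not depend on $k$.

The first two laws agree on trajectories with $k\in U$, so $\mathbf P_k(G_k)=\mathbf P^0_k(G_k)$.

Let $\xi_t=\alpha/(2u_{t,k})$ if $k$ gambles and wins at step $t$. Let $\xi_t=-\alpha/(2(H-u_{t,k}))$ if it gambles and loses, and let $\xi_t=0$ otherwise. Given all the secrets, the likelihood ratio of $\mathbf P_\varnothing$ to $\mathbf P^0_k$ is $\prod_t(1+\chi_{\omega_k}(z_t)\xi_t)$. This involves no other secret, and $\mathbf P_k^0$ does not use $\omega_k$. Therefore

$$\frac{d\mathbf P_\varnothing}{d\mathbf P_k^0}=2^{-\ell}\sum_{w\in\{0,1\}^\ell}\ \prod_{t=2}^T\big(1+\chi_w(z_t)\xi_t\big).\tag{A.4}$$

For the rest of this step, expectations are under $\mathbf P^0_k$. Given the history up to and including $a_t$, the variable $\xi_t$ has mean zero. When $k$ gambles, its second moment is

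$$\frac{\alpha^2}{4Hu_{t,k}}+\frac{\alpha^2}{4H(H-u_{t,k})}\le I_{t,k}.$$

Let $\sigma_t=\mathbf 1\{\sum_{i=2}^tI_{i,k}\le\ell/4\}$, which is determined by the same history. Put

$$\Lambda_t^w=\prod_{i=2}^t\big(1+\chi_w(z_i)\sigma_i\xi_i\big),\qquad\bar\Lambda_t=2^{-\ell}\sum_w\Lambda^w_t.$$

The process $(\Lambda^w_t)^2\exp(-\sum_{i=2}^t\sigma_iI_{i,k})$ is a supermartingale, and the sum in the exponent never exceeds $\ell/4$. Hence $\mathbb E(\Lambda_t^w)^2\le e^{\ell/4}$.

The martingale $\bar\Lambda_t$ starts at $\bar\Lambda_1=1$ and has increments $\sigma_t\xi_t\,2^{-\ell}\sum_w\Lambda^w_{t-1}\chi_w(z_t)$. The string $z_t$ is uniform and independent of $(\Lambda_{t-1}^w)_w$. Using first $I_{t,k}\le1$ and then the orthonormality of the characters,

$$\mathbb E(\bar\Lambda_t-\bar\Lambda_{t-1})^2\le\mathbb E\Big(2^{-\ell}\sum_w\Lambda^w_{t-1}\chi_w(z_t)\Big)^2=4^{-\ell}\sum_w\mathbb E(\Lambda^w_{t-1})^2\le2^{-\ell}e^{\ell/4}\le\frac1{64T}.$$

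Thus $\mathbb E|\bar\Lambda_T-1|\le1/8$. On $G_k$, the ratio (A.4) equals $\bar\Lambda_T$. It follows that

$$\mathbf P_k(G_k)\ge\mathbf P_\varnothing(G_k)-\tfrac18.\tag{A.5}$$

**Step 5: Bound over regret.** By (A.3) and (A.5), some $k$ has $\mathbf P_k(G_k)\ge3/4$. The regret equals $\alpha(T-1)$ on $G_k$. It is always at least $-\alpha(T-1)$, because rewards are at most $2\alpha$. Its expectation under $\mathbf P_k$ is therefore at least $\alpha(T-1)/2\ge\alpha T/4$. The same bound holds for some fixed $\omega$, which proves part 3. ∎

**Remark (Two actions).** Fix a surjection from $\{0,1\}^b$ onto $[K]$, where $b=\lceil\log_2K\rceil$. Let the learner enter an action one bit per step. Until the last bit, the state only records the bits and the reward is zero. Give hypothesis $j$ the gain $\alpha/b$. After $n$ bits, give the next bit the value $n\alpha/b+\max_aQ_j(s,a)$, where $a$ ranges over actions consistent with these $n+1$ bits. The Bellman errors then vanish except at the last bit, where they equal the original errors. So the bounds on class size, dimension and regret persist with two actions, horizon $bT$ and $\|Q_j\|_\infty\le H+1$.

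### A.3 The Large-horizon Term

This construction combines the two-state chain of Jaksch et al. (2010) with the multi-task bandit in Lattimore and Szepesvári (2020, Chapter 24).

**Proposition A.1.** There is an absolute constant $C_1\ge1$ with the following property. For integers $n\ge12$ and $b\ge1$, there is a family of AMDPs with a common class $\mathcal H=\mathcal G$ of size $n^b$ that satisfies realizability, boundedness and completeness. Each member has $\mathrm{sp}(V^*)\in[2H/3,H]$ and ABE dimension at most $C_1nb\log(2b)$ at every scale. Every learner has expected regret $\gtrsim\min\{T,b\sqrt{nHT}\}$ on some member.

*Proof.* Take $\mathcal S=\{0,1\}$, $s_1=0$, $\mathcal A=[n]^b$ and $r(s,a)=s$. Let $p=1/(2H)$ and $\varepsilon=\min\{1,\frac b{12}\sqrt{n/(pT)}\}$. For $\vartheta\in[n]^b$, let $\mu_\vartheta(a)$ be the fraction of coordinates on which $a$ and $\vartheta$ agree. Set

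$$\mathbb P(0|1,a)=p,\qquad\mathbb P(1|0,a)=p(1+\varepsilon\mu_\vartheta(a)).$$

The optimality equation is solved by

$$J^*=\frac{1+\varepsilon}{2+\varepsilon},\qquad Q_\vartheta(1,a)=\frac{2H}{2+\varepsilon},\qquad Q_\vartheta(0,a)=-\frac{\varepsilon(1-\mu_\vartheta(a))}{2+\varepsilon}.$$

Let $\mathcal H$ consist of these solutions. They share the same gain and state bias, so every backup equals $f^*$.

**Step 1: Bound over ABE dimension.** Let $\phi(a)\in\{0,1\}^{nb}$ be the coordinatewise one-hot encoding. Errors vanish at state $1$. At state $0$, after a common rescaling, hypothesis $\vartheta'$ has the integer error $\langle\phi(a),\phi(\vartheta')-\phi(\vartheta)\rangle$. By integrality, we may assume $\epsilon'\ge1$ in Definition 1.

Consider a sequence of length $N$ with features $\phi_t$ and parameter differences $\nu_t$, so that $\|\phi_t\|^2=b$ and $\|\nu_t\|^2\le2b$. Put $W_t=I/(2b)+\sum_{i<t}\phi_i\phi_i^\top$. Then $\|\nu_t\|^2_{W_t}\le2\epsilon'^2$, and Cauchy–Schwarz gives $\|\phi_t\|^2_{W_t^{-1}}\ge1/2$. Comparing the determinant with the trace, and writing $x=N/(nb)$,

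$$(3/2)^N\le\det W_{N+1}/\det W_1\le(1+2b^2x)^{nb}.$$

So $(3/2)^x\le1+2b^2x$, which implies $x\le C_1\log(2b)$.

**Step 2: Bound over regret.** Let $N_i$ count the steps at which coordinate $i$ of the action equals $\vartheta_i$. Consider the kernel obtained by deleting the contribution of coordinate $i$ from $\mu_\vartheta$, and write $\mathbb E'$ for its expectation. This kernel does not depend on $\vartheta_i$. The KL divergence of its trajectory law from the true law is at most $2p\varepsilon^2b^{-2}\,\mathbb E'N_i$. For uniform $\vartheta$, Pinsker's and Jensen's inequalities give

$$\mathbb EN_i\le\frac Tn+T\sqrt{\frac{p\varepsilon^2T}{nb^2}}\le\frac T6.$$

Hence $\mathbb E\sum_t\mu_\vartheta(a_t)\le T/6$. Also $\Pr(s_{t+1}=0)\ge p+(1-3p)\Pr(s_t=0)$, so $\Pr(s_t=0)\ge1/3$ by induction. Since $V^*(s_{T+1})\ge V^*(s_1)$, the optimality equation yields

$$\mathbb E\,\mathrm{Reg}(T)\ge\mathbb E\sum_t\big(V^*(s_t)-Q^*(x_t)\big)\ge\frac\varepsilon3\Big(\frac T3-\frac T6\Big)=\frac{\varepsilon T}{18}.\qquad∎$$

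## B Proof of Main Results for Cal-LOOP

### B.1 Proof of Theorem 4.1

Let $\Delta_f(s,a)=V_f(s)-Q_f(s,a)\ge0$ and $\Delta^*=\Delta_{f^*}$. Put $h_f=V_f-V^*-2H\in[-B,0]$ and $\zeta_t(f)=h_f(s_{t+1})-\mathbb Ph_f(x_t)$. The definitions give

$$\mathbb Ph_f(x)-h_f(s)=J_f-J^*+\Delta^*(x)-\mathcal E_f(x)-\Delta_f(x),\tag{B.1}$$

$$e_t(f)-e_t(f^*)=\mathcal E_f(x_t)-\zeta_t(f).\tag{B.2}$$

We work on the event where all of the following hold:

- Lemma C.2(b) for each sequence $\tau_te_t(f)$, and for $e_t(f^*)$;
- Lemma C.2(a) for $-\zeta_t(f_t)$, with $\eta=1/(8B)$;
- Lemma C.3 for each fixed $h_f$, for the sequence $h_{f_t}$, and for $V^*-H$;
- Lemma C.4.

The failure probability is at most $20q^3e^{3L-\iota}=\delta$. The rest of the argument is deterministic. Define

$$\mathrm{Err}=\sum_{t\le T}|\mathcal E_{f_t}(x_t)|,\qquad R=\mathrm{Err}+H\iota+\sqrt{HT\iota}.$$

**Step 1: Optimism and switching cost.** Let $S_t(f,\tau)=\sum_{i\le t}\tau_i\mathcal E_f(x_i)$. It differs from $\sum_{i\le t}\tau_ie_i(f)$ by at most $\theta_t(f,\tau)$. Thus $f^*$ belongs to all the nested sets $\mathcal B_t$, and $J_{f_1}\ge J_{f_2}\ge\dots\ge J^*$. Since $\Upsilon_{t-1}(f_t)\le4$,

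$$|S_{t-1}(f_t,\tau)|\le5\,\theta_{t-1}(f_t,\tau)\qquad\text{for all }t,\tau.\tag{B.3}$$

Suppose that an epoch $[t_0,t_1]$ uses $f$ and is ended by the test $\tau$. Then $|S_{t_0-1}|\le2\theta_{t_0-1}\le2\theta_{t_1}$, while $|S_{t_1}|>3\theta_{t_1}$. So this epoch contributes at least $2B\iota$ to $\mathrm{Err}$. The number $N$ of epochs therefore satisfies $BN\le B+\mathrm{Err}$.

**Step 2: Bound over realization error.** Define

$$\Sigma=\sum_te_t(f^*)^2,\qquad X=\sum_t\big(J_{f_t}-J^*+\Delta^*(x_t)\big),\qquad Z=\sum_t\big(e_t(f_t)-e_t(f^*)\big)^2.$$

Every summand of $X$ is nonnegative. Since $\mathbb PV^*(x)-V^*(s)=J^*-r(x)-\Delta^*(x)\le2$, Lemma C.3 gives $\Sigma\lesssim HT+H^2\iota$. In particular, $\sqrt{\iota\Sigma}\lesssim R$.

The actions are greedy, so $\Delta_{f_t}(x_t)=0$. By (B.1) and Lemma C.3,

$$\sum_t\zeta_t(f_t)^2\le2B^2N+4B(X+\mathrm{Err})+16B^2\iota.$$

Summing (B.1) and telescoping within each epoch gives

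$$X\le\mathrm{Err}+BN-\sum_t\zeta_t(f_t)\le\mathrm{Err}+BN+\frac1{8B}\sum_t\zeta_t(f_t)^2+8B\iota.$$

Substitute the first display into the second and absorb $X/2$. Together with (B.2), this yields

$$X\lesssim R,\qquad Z\le2B\,\mathrm{Err}+2\sum_t\zeta_t(f_t)^2\lesssim HR.\tag{B.4}$$

Finally, $J^*-r(x_t)=e_t(f^*)+\Delta^*(x_t)+V^*(s_{t+1})-V^*(s_t)$. Hence

$$\mathrm{Reg}(T)\le3\sqrt{\iota\Sigma}+2B\iota+X+2H\lesssim R.\tag{B.5}$$

**Step 3: Bound over private variance.** Fix $t$ and write $f=f_t$. Put

$$E'=\sum_{i<t}|\mathcal E_f(x_i)|,\qquad Z'=\sum_{i<t}\big(e_i(f)-e_i(f^*)\big)^2.$$

We have $J^*\le J_f\le J_{f_i}$ for $i<t$, and $\Delta_f\ge0$. So the positive parts of (B.1) at $x_1,\dots,x_{t-1}$ sum to at most $X+E'$. Lemma C.3 and (B.2) then give $Z'\lesssim H(R+E')$.

By completeness, $\psi_\gamma=\mathrm{sign}(\mathcal E_f)\mathbf 1\{|\mathcal E_f|>\gamma\}$ belongs to $\Psi$ for every scale $\gamma$. Apply (B.3) to $\psi_{1/\sqrt T}$, sum over the levels and use Cauchy–Schwarz:

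$$E'\lesssim\sqrt T+\sqrt{q\iota(\Sigma+Z')}+qH\iota\lesssim qR+\sqrt{q\iota HE'}.$$

Therefore $E'\lesssim qR$ and $Z'\lesssim qHR$.

**Step 4: Bound over in-sample error.** Keep $t$ and $f$ fixed, and take $\tau=(\psi_\gamma,\lambda)$. Let $n=\sum_{i<t}\tau_i^2$ be the number of earlier steps at level $\lambda$ with $|\mathcal E_f(x_i)|>\gamma$. By (B.3), $\gamma n\le5\theta_{t-1}(f,\tau)$. By Lemma C.4, (B.4) and Step 3,

$$\sum_{i<t}\tau_i^2e_i(f)^2\le3\sum_{i<t}\tau_i^2Y_i+3Z+3Z'\lesssim\lambda n+qHR.$$

Put $M=\sqrt{q\iota HR}$, so that $M\ge H\iota$. We obtain $\gamma n\lesssim\sqrt{\iota\lambda n}+M$, and hence $\gamma^2n\lesssim\iota\lambda+\gamma M$. If we instead use $e_i(f)^2\le B^2$ and $\gamma\le B$, we obtain $\gamma^2n\lesssim H^2\iota$.

For a scale $\rho$ and any real $y$,

$$y^2\wedge\rho^2\le\frac1T+4\sum_{\text{scales }\gamma\le\rho}\gamma^2\mathbf 1\{|y|>\gamma\}.$$

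Consequently, for an absolute constant $C_2$ and all $t,\lambda,\rho$,

$$\sum_{i<t:\ \lambda_i=\lambda}\mathcal E_{f_t}(x_i)^2\wedge\rho^2\ \le\ \beta_{\lambda,\rho}:=C_2\min\{q\iota\lambda+\rho M,\ qH^2\iota\}.\tag{B.6}$$

**Step 5: Bound over Bellman error.** We use the bucket argument of Russo and Van Roy (2013), with truncated squares. Let $T_\lambda$ be the number of steps at level $\lambda$. Let $n_{\lambda,\rho}$ be the number of those steps with $|\mathcal E_{f_t}(x_t)|>\rho$.

Process these $n_{\lambda,\rho}$ steps in order. Put step $t$ in the first bucket whose current members $i$ satisfy $\sum_i\mathcal E_{f_t}(x_i)^2\le\rho^2$. Each bucket is a sequence as in Definition 1, so it has at most $d$ members. Each bucket that rejects $t$ contributes at least $\rho^2$ to (B.6). Therefore

$$n_{\lambda,\rho}\le\min\{T_\lambda,\ d+d\beta_{\lambda,\rho}/\rho^2\}.$$

Whenever $\beta_{\lambda,\rho}\le\beta_0+\rho M_0$, this implies

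$$\rho\,n_{\lambda,\rho}\le B(d\wedge T)+dM_0+\sqrt{d\beta_0T_\lambda}.$$

We also have $\mathrm{Err}\le\sqrt T+2\sum_{\lambda,\rho}\rho\,n_{\lambda,\rho}$.

The first entry of the minimum in (B.6) now gives

$$\mathrm{Err}\lesssim\sqrt T+q^2dM+q^2\Big(d\iota\sum_t\lambda_t\Big)^{1/2}.$$

Since $\sum_tY_t\le2\Sigma+2Z$, Lemma C.4 shows that $\sum_t\lambda_t\lesssim HT+HR$. Hence $R\lesssim q^2\sqrt{Hd\iota T}+q^{5/2}d\sqrt{\iota HR}$. Solving for $R$,

$$R\lesssim q^2\sqrt{Hd\iota T}+q^5Hd^2\iota.$$

The second entry, together with $d\wedge T\le\sqrt{dT}$, gives $R\lesssim q^2H\sqrt{d\iota T}+H\iota$. The last term is absorbed if $\iota\le T$. If $\iota>T$, the trivial bound $\mathrm{Reg}(T)\le2T$ suffices. Combining these bounds with (B.5) proves the theorem. ∎

### B.2 Proof of Corollary 4.2

Part 1 follows from Theorem 3.1 and from Theorem 4.1 with $\delta=1/T$. When $T\le Hd^3L$, we use $\sqrt{HdLT}\le Hd^2L$.

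For part 2, note that $\min\{T,Hd^2L\}\le d\sqrt{HLT}$. So Theorem 4.1 achieves the exponent pairs $(1,\frac12)$ and $(\frac12,1)$. It therefore achieves every pair that dominates a point of the segment between them, and these pairs form the stated region.

For necessity, take $L=\lceil C\log T\rceil$ and let $T\to\infty$. Theorem 3.1 gives $\mathfrak R=\tilde\Omega(T)$ for each of the choices $(H,d)=(T,L)$, $(2,T)$ and $(T^{1/3},T^{1/3})$. These force $p_1\ge\frac12$, $p_2\ge\frac12$ and $p_1+p_2\ge\frac32$, respectively.

For part 3, take the same $L$, with $T=d^3$ and $H=d^{\min\{1,\varepsilon/\kappa\}}$. Theorem 3.1 gives $\mathfrak R=\tilde\Omega(Hd^2)$, while the proposed bound is $\tilde O(\sqrt H\,d^2)$. This is a contradiction as $d\to\infty$. ∎

## C Technical Lemmas

**Lemma C.1 (Set system).** Sets satisfying (P1) and (P2) exist.

*Proof.* Put each account in each $A_y$ independently with probability $1/m$. There are at most $K^2$ labels. A binomial variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. So (P1) fails with probability at most $K^4e^{-K/(3m^2)}\le K^4e^{-333T}<1/2$. Property (P2) fails with probability at most $K^{3n_0}e^{-n_0^2/m}\le K^{-n_0}<1/2$. ∎

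Below, $\mathbb E_t$ conditions on everything up to and including $x_t$ and $\lambda_t$.

**Lemma C.2 (Concentration).** Let $W_t$ be determined by the end of step $t$, with $|W_t|\le b$.

(a) Fix $0<\eta\le1/(2b)$. With probability at least $1-e^{-\iota}$, for all $t$,
$$\sum_{i\le t}(W_i-\mathbb E_iW_i)\le\eta\sum_{i\le t}W_i^2+\iota/\eta.$$

(b) With probability at least $1-2qe^{-\iota}$, for all $t\le T$,
$$\Big|\sum_{i\le t}(W_i-\mathbb E_iW_i)\Big|\le3\Big(\iota\sum_{i\le t}W_i^2\Big)^{1/2}+2b\iota.$$

*Proof.* For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Thus $\mathbb E_ie^{\eta W_i-\eta^2W_i^2}\le e^{\eta\mathbb E_iW_i}$, and Ville's inequality gives (a).

For (b), apply (a) to $\pm W$ with $\eta=2^{-j}/(2b)$ for each $0\le j<q$. Then use the largest of these values that does not exceed $(\iota/\sum_{i\le t}W_i^2)^{1/2}$. One exists because that quantity is at least $1/(b\sqrt T)$. ∎

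The next lemma is a pathwise form of a standard total-variance argument; see Chen et al. (2021) and Zamir et al. (2026).

**Lemma C.3 (Total variance).** Let $h_t:\mathcal S\to[-B,0]$ be chosen before $s_{t+1}$ is drawn. Let $N_t$ be the number of constant runs in $h_1,\dots,h_t$, and put $\zeta_t=h_t(s_{t+1})-\mathbb Ph_t(x_t)$. With probability at least $1-e^{-\iota}$, for all $t$,

$$\sum_{i\le t}\zeta_i^2\le2B^2N_t+4B\sum_{i\le t}\big(\mathbb Ph_i(x_i)-h_i(s_i)\big)_++16B^2\iota.$$

*Proof.* Write

$$\zeta_i^2=\big[h_i(s_{i+1})^2-h_i(s_i)^2\big]+\big[h_i(s_i)^2-(\mathbb Ph_i(x_i))^2\big]-2\zeta_i\,\mathbb Ph_i(x_i).$$

The first brackets telescope within runs and sum to at most $B^2N_t$. Since $h_i\le0$, the second bracket is at most $2B(\mathbb Ph_i(x_i)-h_i(s_i))_+$. The last term has conditional mean zero and absolute value at most $2B|\zeta_i|\le2B^2$. By Lemma C.2(a) with $\eta=1/(8B^2)$, these last terms sum to at most $\frac12\sum_{i\le t}\zeta_i^2+8B^2\iota$. Rearranging proves the claim. ∎

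**Lemma C.4 (Calibration).** With probability at least $1-(1+q^2e^{2L})e^{-\iota}$, for all $t\le T$ and all tests $\tau=(\psi,\lambda)$,

$$\sum_{i\le t}\tau_i^2Y_i\le3\lambda\sum_{i\le t}\tau_i^2+4B^2\iota,\qquad\sum_{i\le T}\lambda_i\le T+6\sum_{i\le T}Y_i+8B^2\iota.$$

*Proof.* Given the history up to $x_t$, the variables $\lambda_t$ and $Y_t$ are independent. By (4.1), the total weight $\Phi_0+\sum_\tau\Phi_\tau$ is therefore a nonnegative supermartingale. By Ville's inequality, with the stated probability no weight ever exceeds $e^\iota$.

For $y,y'\in[0,1/2]$,

$$\log(1+y-y')\ge(y-y')-(y-y')^2\ge\tfrac12y-\tfrac32y'.$$

Applying this to the factors of $\Phi_\tau$ gives the first inequality. Applying it to the factors of $\Phi_0$ gives $\sum_i\lambda_i^-\le3\sum_iY_i+4B^2\iota$. The second inequality follows because $\lambda\le2\lambda^-+1$ at every level. ∎
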